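# Tree Bounds for Weighted Sums of Bernoulli Random Variables: Approximation in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ Bernoulli random variables with consistent bivariate distributions prescribed on the edges of a tree. Padmanabhan and Natarajan showed that the largest possible probability that at least $k$ of them equal one is the value of a linear program with $O(n^2)$ variables and $O(n^3)$ constraints. We give a deterministic algorithm that finds this probability within a factor $1+\varepsilon$ in $O(n\varepsilon^{-4}\log^5(n/\varepsilon))$ arithmetic operations. It allows arbitrary real weights in the sum, a case in which exact computation is NP-hard. The threshold is not perturbed, and the answer is certified by a valid inequality and a feasible distribution. For unit weights we also give an exact linear program with $O(n\log 2\kappa)$ variables and $O(n\kappa)$ constraints, where $\kappa=\min(k,n-k+1)$. We deduce a near-linear time approximation scheme for sums of finitely supported risks with given univariate marginals, and a fully polynomial one for consistent data on graphs of bounded treewidth.

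**Key words:** probability bounds, trees, linear optimization, approximation schemes

## 1. Introduction

The loss of a credit portfolio is a sum of default indicators weighted by exposures. The capacity lost in a network is a sum of failure indicators weighted by component sizes. In such applications the number of indicators is large, their dependence is only partly known, and the event of interest is rare. One therefore wants worst-case probabilities with small relative error, at a cost that grows slowly with the number of variables.

Let $\tilde{\mathbf c}$ be a Bernoulli random vector indexed by the vertices of a graph $G=(V,E)$, where $V=[n]=\{1,\dots,n\}$ and $n\ge2$. Let $\Theta$ be the set of distributions on $\{0,1\}^n$ with
$$\mathbb P(\tilde c_i=1)=p_i\quad(i\in V),\qquad \mathbb P(\tilde c_i=\tilde c_j=1)=p_{ij}\quad((i,j)\in E).$$
For $\mathbf a\in\mathbb R^n$ and $b\in\mathbb R$, define
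$$U(\mathbf a,b)=\max_{\theta\in\Theta}\ \mathbb P_\theta\Big(\sum_{i=1}^n a_i\tilde c_i\ge b\Big).$$
We write $U(k)$ when all weights are one and $b=k\in[n]$. For general graphs, even deciding whether $\Theta$ is nonempty is NP-complete (Pitowsky 1991). See Kaski et al. (2026) for the hardness of tight union bounds.

### 1.1. Tree Graphs

Until Section 4 the graph is a tree. A *cell* $r$ is an edge together with values for its two endpoints, so there are $m=4(n-1)$ cells. The data determine the probability $\pi_r$ of each cell. For the edge $(i,j)$ these probabilities are $p_{ij}$, $p_i-p_{ij}$, $p_j-p_{ij}$ and $1-p_i-p_j+p_{ij}$.

We assume that the data are *consistent*, meaning that all $\pi_r\ge0$. Then $\Theta$ contains the Markov distribution, which draws a root variable and then draws each other variable conditionally on its parent (Vorob'ev 1962, Chow and Liu 1968).

The main theorem of Padmanabhan and Natarajan (2021, Theorem 2 of the 2019 preprint) expresses $U(k)$ as a linear program with $O(n^2)$ variables and $O(n^3)$ constraints. We improve on it in two ways.

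- For unit weights, Theorem 1 gives an exact linear program with $O(n\log2\kappa)$ variables and $O(n\kappa)$ constraints, where $\kappa=\min(k,n-k+1)$.
- For arbitrary real weights, Theorem 2 computes $U(\mathbf a,b)$ within a factor $1+\varepsilon$ in $O(n\varepsilon^{-4}\log^5(n/\varepsilon))$ operations. This bound does not depend on the weights, the threshold or the probabilities.

Theorem 2 is our main result. For fixed $\varepsilon$, its running time is within logarithmic factors of the time needed to read the input. For $k$ near $n/2$, it is asymptotically smaller than the size of either exact program.

### 1.2. Related Results

With univariate information and unit weights, the tight bound has a closed form (Rüger 1978). With general weights it is NP-hard to compute (Kreinovich and Ferson 2006), and Padmanabhan et al. (2022) give a linear program of pseudopolynomial size.

Earlier approximation methods also concern univariate information. Kao et al. (2001) study additive approximation in a portfolio model. The rearrangement algorithm of Puccetti and Rüschendorf (2012) is widely used but need not reach the optimum. Haus (2015) approximates the optimal threshold in the associated matrix problem for a fixed number of risks. Altschuler and Boix-Adserà (2023) give a general oracle-based treatment of problems with given marginals.

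On a series graph, our problem is a length-bounded flow problem in a layered network with $O(n)$ arcs. The approximation scheme of Altmanová et al. (2019) for such flows then has a time bound that is cubic in $n$. We know of no earlier subquadratic scheme, even for unit weights on a series graph with $k$ near $n/2$.

The earlier count of $O(n^3)$ constraints is generous. Standard accounting for tree knapsack recursions, with counts truncated at $\kappa$, already gives $O(n\kappa)$ (compare Johnson and Niemi 1983). That program still has order $n\kappa$ variables on a series graph, so the gain in Theorem 1 is in the number of variables.

**Table 1.** Computing the tight upper bound.

| Information | Weights | Accuracy | Method |
|---|---|---|---|
| Univariate | Unit | Exact | Closed form (Rüger 1978) |
| Univariate | Integer | Exact | Pseudopolynomial linear program (Padmanabhan et al. 2022) |
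| Tree | Unit | Exact | $O(n^2)$ variables, $O(n^3)$ constraints (Padmanabhan and Natarajan 2021) |
| Tree | Unit | Exact | $O(n\log2\kappa)$ variables, $O(n\kappa)$ constraints (Theorem 1) |
| Tree | Real | Factor $1+\varepsilon$ | $O(n\varepsilon^{-4}\log^5(n/\varepsilon))$ operations (Theorem 2) |

### 1.3. Overview of Approach

A realization $\mathbf c\in\{0,1\}^n$ *uses* one cell of each edge. Let $C(\mathbf c)$ be the set of these cells. Given prices $w_r$ on the cells, the *cost* of $\mathbf c$ is $w(\mathbf c)=\sum_{r\in C(\mathbf c)}w_r$. With $K=\{\mathbf c:\mathbf a^\top\mathbf c\ge b\}$, consider the dual pair
$$\max\Big\{\sum_{\mathbf c\in K}\nu(\mathbf c):\ \sum_{\mathbf c\in K:\,r\in C(\mathbf c)}\nu(\mathbf c)\le\pi_r\ \text{ for all } r,\ \ \nu\ge0\Big\},\tag{P}$$
$$\min\Big\{\sum_r\pi_rw_r:\ w(\mathbf c)\ge1\ \text{ for all }\mathbf c\in K,\ \ \mathbf w\ge0\Big\}.\tag{D}$$
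On a tree, both have value $U(\mathbf a,b)$. Since prices are nonnegative, we can approximate costs while treating the threshold exactly. This matters because $U(\mathbf a,b)$ is discontinuous in $b$.

We solve (P) by the multiplicative weights method of Garg and Könemann (2007), with the phases of Fleischer (2000). The method may take order $n\varepsilon^{-2}\log n$ rounds. Each round solves a knapsack problem and changes $n-1$ prices. A direct implementation is polynomial, but merely writing down its realizations takes quadratic time.

Mądry (2010) accelerated this method with dynamic data structures, and Young (2014) and Chekuri and Quanrud (2017) developed lazy price updates. We use both ideas. Our knapsack tables are rounded monotone dynamic programs of the kind maintained by Henzinger et al. (2023).

The step specific to this paper is to store undelivered probability mass in the entries of those tables. An entry forwards its mass only when the mass is significant for the least probable cell that the entry uses, or when the entry is about to be replaced. We show that prices stay accurate under this rule and that the total work is near-linear.

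Section 2 treats the knapsack problem and Section 3 proves the two theorems. Section 4 gives generalizations, and Section 5 illustrates the certificates.

## 2. Knapsack Problem with Cell Prices on a Tree

The separation problem for (D) is to minimize $w(\mathbf c)$ over $K$. Attach each vertex to one of its incident edges. Define the *score* of a cell as the sum of $a_ic_i$ over the endpoints $i$ attached to its edge. The scores of the cells in $C(\mathbf c)$ then add up to $\mathbf a^\top\mathbf c$.

### 2.1. Decomposition of the Tree

A *cluster* $A$ is a nonempty connected set of edges. Its *boundary* $\partial A$ consists of the vertices incident both to an edge in $A$ and to an edge outside $A$.

To *split* $A$ at a vertex $v$, divide the branches of $A$ at $v$ into two nonempty groups $A_1$ and $A_2$. These clusters share only the vertex $v$. The boundary of $A_i$ consists of $v$ and the vertices of $\partial A$ that lie in $A_i$. The following is a simple static version of the top trees of Alstrup et al. (2005).

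**Lemma 1.** *In $O(n\log n)$ time, $E$ can be split recursively into single edges so that:*

*(a) every cluster has at most three boundary vertices;*

*(b) every edge lies in at most $D=O(\log n)$ clusters;*

*(c) for each $j\ge0$, at most $6n/2^j$ clusters have size in $[2^j,2^{j+1})$.*

*Proof.* Suppose that $|A|\ge2$ and $|\partial A|\le2$. Split at a centroid. Each branch there has at most $\lfloor(|A|+1)/2\rfloor\le2|A|/3$ edges. If some branch has at least $|A|/3$ edges, take it as $A_1$. Otherwise collect branches until their total first reaches $|A|/3$. Both parts have at most $2|A|/3$ edges and at most three boundary vertices.

Suppose that $|\partial A|=3$. Split at the vertex $v$ common to the three paths between boundary vertices. If $v\in\partial A$, separate the other two boundary vertices, so that both parts have two. If $v\notin\partial A$, split off one branch containing a boundary vertex. This branch has two boundary vertices, and the other part falls under the case $v\in\partial A$.

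Hence at least one of any three successive splits reduces the size to at most $2/3$ of its value. This proves (a) and (b). Six successive splits more than halve the size, so an edge lies in at most six clusters with size in $[2^j,2^{j+1})$. This proves (c). Splitting $A$ takes $O(|A|)$ time, so the total is $O(nD)$. ∎

From now on, clusters are the members of this hierarchy. Its root is $E$, which has empty boundary.

An *assignment* on $A$ gives values to the vertices of $A$. Its cost and score are the sums over the cells that it uses on the edges of $A$. Its *state* is its restriction to $\partial A$.

Let $A$ be split at $v$. For $z\in\{0,1\}^{\partial A\cup\{v\}}$, write $z_i$ for the restriction of $z$ to $\partial A_i$. An assignment on $A$ with state $y$ amounts to an extension $z$ of $y$, together with assignments on $A_1$ and $A_2$ with states $z_1$ and $z_2$. Costs and scores add under this correspondence.

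### 2.2. Formulation for Unit Weights

Let $\kappa=\min(k,n-k+1)$. If $\kappa=k$, let $\chi_r$ be the number of attached endpoints that equal one in cell $r$, and put $I=\{\kappa\}$. Otherwise let $\chi_r$ count the attached endpoints that equal zero, and put $I=\{0,\dots,\kappa-1\}$.

The *count* of an assignment is $\min(\kappa,\sum\chi_r)$, where the sum is over its cells. In both cases, $\sum_ic_i\ge k$ holds exactly when the count of $\mathbf c$ lies in $I$.

Introduce a variable $x_{A,y,t}$ whenever some assignment on $A$ has state $y$ and count $t$. Over these variables, impose
$$
\begin{aligned}
x_{\{e\},y,\min(\kappa,\chi_r)}&\le w_r &&\text{for each cell $r$ of an edge $e$, with state $y$},\\
x_{A,y,\min(\kappa,t_1+t_2)}&\le x_{A_1,z_1,t_1}+x_{A_2,z_2,t_2}&&\text{for each split, each $z$ extending $y$, and all $t_1,t_2$},\\
x_{E,\emptyset,t}&\ge1&&\text{for }t\in I.
\end{aligned}\tag{1}
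$$

**Proposition 1.** *The prices $\mathbf w$ satisfy $w(\mathbf c)\ge1$ for all $\mathbf c$ with $\sum_ic_i\ge k$ if and only if (1) has a solution $\mathbf x$. The system has $O(n\log2\kappa)$ variables and $O(n\kappa)$ constraints.*

*Proof.* We use the usual linearization of a dynamic program (Martin et al. 1990). Joining assignments with counts $t_1$ and $t_2$ gives count $\min(\kappa,t_1+t_2)$. If $\mathbf x$ solves (1), induction shows that $x_{A,y,t}$ is at most the cost of every assignment on $A$ with state $y$ and count $t$. The last line of (1) then gives the required inequalities. Conversely, if these inequalities hold, the minimum costs of such assignments solve (1).

A cluster $A$ has at most eight states and $O(\min(|A|,\kappa))$ counts. By Lemma 1(c), the numbers of variables and constraints are at most constant multiples of
$$\sum_{j\ge0}\frac n{2^j}\min(2^j,\kappa)=O(n\log2\kappa)\qquad\text{and}\qquad\sum_{j\ge0}\frac n{2^j}\min(2^j,\kappa)^2=O(n\kappa).\qquad∎$$

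### 2.3. Approximate Tables for General Weights

With real weights there may be exponentially many scores, so we index the recursion by cost. Call a cell *admissible* if $\pi_r>0$, and an assignment admissible if all its cells are. The *width* of an assignment is the smallest $\pi_r$ among its cells.

Fix prices $\mathbf w\ge0$, a budget $B>0$, and $\eta\le1/12$ with $1/\eta$ a positive integer. Put $M=2D/\eta$ and $\delta=1/M$. Let $R$ be the least integer with $(1+\delta)^R\ge2n/\eta$, so that $R=O(M\log(n/\eta))$. Define the levels
$$g_t=B(1+\delta)^{t-R},\qquad t=0,\dots,R.$$
Then $g_R=B$ and $2ng_0\le\eta B$. For $\gamma\in[0,B]$, let $\langle\gamma\rangle$ be the least $t$ with $g_t\ge\gamma$. It satisfies
$$\gamma\le g_{\langle\gamma\rangle}\le(1+\delta)\gamma+g_0.\tag{2}$$

The *table* of a cluster $A$ has an *entry* $(A,y,t)$ for each state $y$ and level $t$. An entry is either empty or represents an admissible assignment with state $y$, chosen as follows.

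- If $A$ is a single edge, choose a cell of largest score among its admissible cells with state $y$ and price at most $g_t$.
- If $A$ is split, consider all extensions $z$ of $y$ and all $j\in[M]$, with
$$t_1=\langle j\delta g_t\rangle,\qquad t_2=\langle(M+1-j)\delta g_t\rangle.$$
Among the pairs of nonempty entries $(A_1,z_1,t_1)$ and $(A_2,z_2,t_2)$, choose one of largest total score.

The entry is empty if there is nothing to choose. A nonempty entry stores only its score, its width, and either its cell or pointers to the two chosen entries. We call $(E,\emptyset,R)$ the *top entry*.

The indices $t_1,t_2$ depend only on $t$ and $j$, and are computed once. A table can therefore be computed from the tables of its two parts in $O(RM)$ operations.

**Proposition 2.**

*(a) If an admissible assignment on $A$ has state $y$ and cost at most $g_t$, then entry $(A,y,t)$ is nonempty and has at least the same score.*

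*(b) A nonempty entry $(E,\emptyset,t)$ has cost at most $\exp(\eta)(g_t+2ng_0)$. In particular, a nonempty top entry has cost at most $\exp(2\eta)B$.*

*Proof.* Part (a) is immediate for a single edge. Otherwise let the two parts of the assignment have costs $\gamma_1,\gamma_2\ge0$. Choose $j\in[M]$ with $(j-1)\delta g_t\le\gamma_1\le j\delta g_t$. Then
$$\gamma_2\le g_t-\gamma_1\le(M+1-j)\delta g_t.$$
Thus $\gamma_i\le g_{t_i}$ for $i=1,2$, and induction applies to both parts.

For (b), we show that an entry of level $t$ in a cluster $A$ of height $s$ has cost at most
$$(1+\delta)^{2s}\big(g_t+2(|A|-1)g_0\big).$$
This holds for single edges, where $s=0$. At a split, (2) gives $g_{t_1}+g_{t_2}\le(1+\delta)^2g_t+2g_0$. By induction, the cost is at most
$$(1+\delta)^{2s-2}\big(g_{t_1}+g_{t_2}+2(|A|-2)g_0\big)\le(1+\delta)^{2s}\big(g_t+2(|A|-1)g_0\big).$$
Finally, $(1+\delta)^{2D}\le\exp(\eta)$. ∎

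## 3. Probability Bounds on Trees

We first justify (P) and (D). For univariate marginals, this form of duality is classical (see Kellerer 1984).

**Lemma 2.** *Both (P) and (D) have value $U(\mathbf a,b)$. Every feasible $\nu$ in (P) can be completed to a member of $\Theta$ by adding a nonnegative multiple of a Markov distribution on the tree.*

*Proof.* The restriction of any $\theta\in\Theta$ to $K$ is feasible in (P).

Conversely, let $\nu$ be feasible with total mass $\alpha$. Subtract from each $\pi_r$ the mass that $\nu$ gives to cell $r$. On every edge this leaves a nonnegative table of total mass $1-\alpha$. Its marginal at an endpoint $i$ is the prescribed marginal of $\tilde c_i$ minus the marginal of $\nu$ at $i$, which does not depend on the edge.

If $\alpha=1$, these tables vanish and $\nu\in\Theta$. Otherwise, dividing them by $1-\alpha$ gives consistent bivariate distributions. Let $\mu$ be their Markov distribution. Then $\nu+(1-\alpha)\mu$ belongs to $\Theta$ and gives $K$ probability at least $\alpha$. Linear programming duality completes the proof. ∎

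**Theorem 1.** *For consistent data on a tree and $k\in[n]$,*
$$U(k)=\min\Big\{\sum_r\pi_rw_r:\ \mathbf w\ge0,\ (\mathbf w,\mathbf x)\text{ satisfies (1)}\Big\}.$$
*This program has $O(n\log2\kappa)$ variables and $O(n\kappa)$ constraints, where $\kappa=\min(k,n-k+1)$. Each constraint involves at most three variables.*

*Proof.* Substitute Proposition 1 into (D) and apply Lemma 2. ∎

We now state the main result. An operation is an arithmetic operation, a comparison or a memory access.

**Theorem 2.** *Let consistent data on a tree with $n\ge2$ vertices be given, together with $\mathbf a\in\mathbb R^n$, $b\in\mathbb R$ and $\varepsilon\in(0,1]$. A deterministic algorithm using $O(n\varepsilon^{-4}\log^5(n/\varepsilon))$ operations returns numbers $\underline U,\overline U$ with*
$$\underline U\le U(\mathbf a,b)\le\overline U\le(1+\varepsilon)\underline U.$$
*It also returns:*

*(a) prices $\mathbf w\ge0$ such that $\mathbf 1\{\mathbf a^\top\mathbf c\ge b\}\le w(\mathbf c)$ for all $\mathbf c$, and $\sum_r\pi_rw_r=\overline U$;*

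*(b) a description of a distribution $\theta\in\Theta$ with $\mathbb P_\theta(\mathbf a^\top\tilde{\mathbf c}\ge b)\ge\underline U$. Given uniform random numbers, a sample from $\theta$ takes $O(n+\log(1/\varepsilon))$ operations.*

The rest of this section proves the theorem.

### 3.1. The Algorithm

Let $u$ be the largest width of a realization in $K$, with $u=0$ if $K$ is empty. For any $\tau$, one pass over the tree finds the largest score of a realization whose cells all have $\pi_r\ge\tau$. Binary search over the sorted cell probabilities therefore finds $u$ in $O(n\log n)$ operations.

If $u=0$, return $\underline U=\overline U=0$, the Markov distribution, and the prices that are one on inadmissible cells and zero elsewhere. Assume from now on that $u>0$, and set
$$\eta=1/\lceil12/\varepsilon\rceil,\qquad H=2\eta^{-2}\lceil\log_2m\rceil,\qquad\Lambda=8D(R+1).$$

For each admissible cell, the algorithm keeps an integer $h_r$ and a *recorded load* $\hat\ell_r$, both initially zero. The price of the cell is
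$$w_r=(1+\eta)^{h_r}/\pi_r.$$
The algorithm also keeps a budget $B$ and the tables for the current $\mathbf w$ and $B$. Every nonempty entry has a *buffer*, a number that is zero when the entry is created. There are four procedures.

- **Pass an entry.** Add its buffer to the buffer of each of the two entries to which it points. For a single edge, add it to the recorded load of the entry's cell instead. Then set its buffer to zero.
- **Refresh a cell $r$.** Pass all nonempty entries of the clusters that contain the edge of $r$, from the root downwards. Increase $h_r$ by one. Recompute the tables of these clusters from the bottom upwards.
- **Settle.** As long as possible, either pass an entry whose buffer is at least its width divided by $\Lambda$, or refresh a cell with $\hat\ell_r\ge(h_r+1)\pi_r$. A pass of the first kind is called *regular*.
- **Record a candidate.** Form the price vector equal to $(1+\eta)w_r/B$ on admissible cells and to one on the others. Keep it if its objective value in (D) is the smallest so far.

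A refresh keeps all tables up to date, since no other table depends on $w_r$. Whenever a table is recomputed, so are the tables of all its ancestors. Hence current entries point only to current entries. Replaced entries stay in memory with their pointers unchanged, and are used only to describe the output.

The algorithm runs as follows.

1. Set $B=1/u$, compute all tables, and record a candidate. Start with $\nu=0$.
2. While all $h_r<H$, perform (A) or (B), and then settle.
   - **(A)** Suppose that the top entry is nonempty and has score at least $b$. Let $\mathbf c$ be its realization and $\sigma$ its width. Add mass $\sigma$ at $\mathbf c$ to $\nu$, by appending $\sigma$ and a pointer to the entry to a list. Add $\sigma$ to the entry's buffer.
   - **(B)** Otherwise, pass all nonempty entries from the root downwards, multiply $B$ by $1+\eta$, recompute all tables, and record a candidate.
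3. Let $\ell_r$ be the mass that $\nu$ gives to cell $r$, let $Z$ be the total mass of $\nu$, and let $\lambda=\max_r\ell_r/\pi_r$ over admissible cells. Return $\underline U=Z/\lambda$, and return the best candidate with its value $\overline U$.

The *true loads* $\ell_r$ are not available during step 2. The next lemma shows that the prices follow them closely.

**Lemma 3.** *Let $r$ be an admissible cell.*

*(a) Let $A$ contain the edge of $r$. Let $P(A,r)$ be the total amount passed so far by entries of $A$ that use $r$. Then $\ell_r$ equals $P(A,r)$ plus the buffers of the current entries that use $r$ and belong to $A$ or to an ancestor of $A$.*

*(b) At all times, $h_r\le\ell_r/\pi_r<H+2$. At the start of each iteration, $\ell_r/\pi_r<h_r+2$.*

*Proof.* We check that every procedure preserves (a).

Step (A) adds $\sigma$ to both sides if $\mathbf c$ uses $r$, and changes neither side otherwise. A pass from an entry of $A$ that uses $r$ moves its buffer into $P(A,r)$.

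Consider a pass from a proper ancestor of $A$. Exactly one of the two receiving entries belongs to $A$ or to an ancestor of $A$. That entry uses $r$ if and only if the passing entry does, so the sum of buffers is unchanged.

No other pass affects the identity. Tables are recomputed only when their buffers are zero. This proves (a).

When $A$ is the single edge of $r$, we have $P(A,r)=\hat\ell_r$. Thus $\hat\ell_r\le\ell_r$, and the rule for refreshing gives $h_r\le\hat\ell_r/\pi_r\le\ell_r/\pi_r$.

At most $\Lambda$ current entries use $r$, and each has width at most $\pi_r$. After settling, each of them has buffer below $\pi_r/\Lambda$. Therefore
$$\ell_r\le\hat\ell_r+\pi_r<(h_r+2)\pi_r.$$
The same holds initially. An iteration starts with $h_r\le H-1$ and adds at most $\pi_r$ to $\ell_r$. Hence $\ell_r/\pi_r<H+2$ throughout. ∎

### 3.2. Running Time

There are four kinds of work.

*Steps (A).* Each raises $\ell_r/\pi_r$ by one for a cell attaining the width. By Lemma 3(b), there are at most $m(H+2)$ such steps. Each has constant cost.

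*Steps (B).* Let $\mathbf c^*\in K$ have width $u$. At the start of every iteration, $w(\mathbf c^*)\le n(1+\eta)^H/u$. By Proposition 2(a), step (B) occurs only if $B<w(\mathbf c^*)$. Since $B$ starts at $1/u$, there are at most $H+1+\log_{1+\eta}n=O(H)$ such steps. Each costs $O(nRM)$, as does step 1.

*Refreshes.* Each increases some $h_r$, so there are at most $m(H+2)$ of them. Each costs $O(DRM)$, including its passes.

*Regular passes.* Charge a regular pass from an entry of $A$ to a pair $(A,r)$, where $r$ is a cell of the entry that attains its width. The pass increases $P(A,r)$ by at least $\pi_r/\Lambda$. Lemma 3 gives $P(A,r)\le\ell_r<(H+2)\pi_r$. There are at most $mD$ pairs, so there are at most
$$mD\Lambda(H+2)=O(mHD^2R)$$
regular passes.

Settling requires no search. We put an entry or a cell on a stack whenever its buffer, recorded load or exponent increases, and test it when it is removed.

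These counts show that the algorithm terminates. By Lemma 3(a), one final downward pass of all entries yields the true loads for step 3. Since $D\le M$, the total number of operations is
$$O(mHDRM)=O\big(n\varepsilon^{-4}\log^4n\,\log(n/\varepsilon)\big).$$

### 3.3. Accuracy and Certificates

*Every candidate is feasible in (D).* A realization that uses an inadmissible cell has cost at least one under any candidate. So let $\mathbf c\in K$ be admissible.

In step 1, the width of $\mathbf c$ is at most $u$, so $w(\mathbf c)\ge1/u=B$. In step (B), Proposition 2(a) shows that $w(\mathbf c)$ exceeds the old budget, which is the new budget divided by $1+\eta$. In both cases $(1+\eta)w(\mathbf c)/B\ge1$. This proves part (a) of the theorem and the inequality $U(\mathbf a,b)\le\overline U$.

*The measure $\nu/\lambda$ is feasible in (P).* This follows from the definition of $\lambda$, because $\nu$ is supported on admissible members of $K$. Hence $\underline U\le U(\mathbf a,b)$.

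Lemma 2 completes $\nu/\lambda$ to a distribution $\theta\in\Theta$, using only the loads $\ell_r$. To sample from $\theta$, with probability $\underline U$ select an item of the list in proportion to its mass, by binary search, and follow its pointers. Otherwise sample from the residual Markov distribution. This proves part (b).

*The two values are close.* Define
$$\Psi=\sum_{r\text{ admissible}}(1+\eta)^{\ell_r/\pi_r},$$
which is initially at most $m$. Consider a step (A). The candidate recorded when $B$ took its current value has objective value at most $(1+\eta)\Psi/B$, because $h_r\le\ell_r/\pi_r$ and loads never decrease. Therefore
$$B\le(1+\eta)\Psi/\overline U.\tag{3}$$

For $r\in C(\mathbf c)$ we have $\sigma/\pi_r\le1$, and so $(1+\eta)^{\sigma/\pi_r}\le1+\eta\sigma/\pi_r$. Apply Lemma 3(b), Proposition 2(b) and (3), in that order. The step increases $\Psi$ by at most
$$\eta\sigma\sum_{r\in C(\mathbf c)}\frac{(1+\eta)^{\ell_r/\pi_r}}{\pi_r}\ \le\ \eta\sigma(1+\eta)^2w(\mathbf c)\ \le\ \eta\sigma\exp(4\eta)B\ \le\ \frac{\eta\sigma\exp(5\eta)}{\overline U}\,\Psi.\tag{4}$$
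No other step changes $\Psi$. At termination $\Psi\ge(1+\eta)^\lambda$, and thus
$$\lambda\ln(1+\eta)\le\ln m+\eta\exp(5\eta)\,Z/\overline U.$$

The stopping rule gives $\lambda\ge H$, so $\ln m\le\lambda\eta^2/2$. Also $\ln(1+\eta)\ge\eta-\eta^2/2$. It follows that
$$\underline U=Z/\lambda\ \ge\ (1-\eta)\exp(-5\eta)\,\overline U\ \ge\ (1-6\eta)\,\overline U\ \ge\ \overline U/(1+\varepsilon).$$
This completes the proof of Theorem 2. ∎

**Remark 1.** Suppose that $\mathbf a$ and $b$ are $L$-bit integers and that the probabilities have a common $L$-bit denominator. Buffers and loads are sums of cell probabilities. Prices and levels involve powers of $1+\eta$ and $1+\delta$ with exponents $O(H+R)$. All numbers therefore have $O(L)+\operatorname{poly}(\log n,1/\varepsilon)$ bits, and the bit complexity is $n\operatorname{poly}(L,\log n,1/\varepsilon)$.

**Remark 2.** For general weights, a running time polynomial in the input length and $\log(1/\varepsilon)$ would imply P = NP. This follows from the partition argument of Kreinovich and Ferson (2006). Take a star whose center is zero almost surely. Give the leaves probabilities $1/2$ and positive integer weights of total $W$, and put $b=W/2$. If some subset has weight $W/2$, mixing it equally with its complement gives $U(\mathbf a,b)=1$. Otherwise Markov's inequality gives $U(\mathbf a,b)\le W/(W+1)$.

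## 4. Generalizations

Throughout this section, $\varepsilon\in(0,1]$.

### 4.1. Lower Bounds

The smallest possible probability of $\{\mathbf a^\top\tilde{\mathbf c}\ge b\}$ is one minus the largest possible probability of $\{-\mathbf a^\top\tilde{\mathbf c}>-b\}$. The proof of Theorem 2 is unchanged when the threshold inequality is strict. It therefore gives the tight lower bound within *additive* error $\varepsilon$. We do not claim relative error here. For unit weights, Theorem 1 applied to the variables $1-\tilde c_i$ and the threshold $n-k+1$ gives the lower bound exactly.

### 4.2. Bounds for Monotone Payoffs

Nonnegative combinations of tail probabilities are expectations of nondecreasing functions of the sum. After scaling, they are covered by the next result.

**Proposition 3.** *Let $Q\ge1$, and let $\varphi:\mathbb R\to\{0\}\cup[1/Q,1]$ be nondecreasing and computable in one operation. For consistent data on a tree, $\max_{\theta\in\Theta}\mathbb E_\theta\,\varphi(\mathbf a^\top\tilde{\mathbf c})$ can be computed within a factor $1+\varepsilon$ in $O(n\varepsilon^{-4}\log^5(nQ/\varepsilon))$ operations.*

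*Proof.* Write $\varphi(\mathbf c)=\varphi(\mathbf a^\top\mathbf c)$ and $K=\{\mathbf c:\varphi(\mathbf c)>0\}$. Since $\varphi\ge0$, Lemma 2 holds with objective $\sum\varphi(\mathbf c)\nu(\mathbf c)$ and dual constraints $w(\mathbf c)\ge\varphi(\mathbf c)$.

Take $\eta=1/\lceil14/\varepsilon\rceil$, and let $R$ be least with $(1+\delta)^R\ge2nQ/\eta$. In step (A), use any nonempty root entry whose level $t$ and realization $\mathbf c$ satisfy $g_t\le(1+\eta)B\varphi(\mathbf c)$. Such an entry has $\varphi(\mathbf c)\ge1/Q$, so Proposition 2(b) gives
$$w(\mathbf c)\le\exp(\eta)(g_t+\eta B/Q)\le\exp(3\eta)B\varphi(\mathbf c).$$

If no entry qualifies, then $w(\mathbf c)>B\varphi(\mathbf c)$ for every admissible $\mathbf c\in K$. Indeed, if this failed for some $\mathbf c$, take $t=\langle B\varphi(\mathbf c)\rangle$. Since $B\varphi(\mathbf c)>g_0$, we have $g_t\le(1+\delta)B\varphi(\mathbf c)$. The entry at level $t$ would then qualify, by Proposition 2(a) and monotonicity. Together with $\varphi\le1$, this shows that all candidates remain feasible.

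Now let $Z=\sum\varphi(\mathbf c)\nu(\mathbf c)$. The last bound in (4) holds with $\sigma\varphi(\mathbf c)\exp(6\eta)$ in place of $\sigma\exp(5\eta)$. This gives $Z/\lambda\ge(1-7\eta)\overline U$.

Step (B) requires $B<Qw(\mathbf c^*)$, so it occurs $O(H+\eta^{-1}\log Q)$ times. Scanning the root table adds $O(R)$ operations per iteration. The other counts in Section 3.2 are unchanged. ∎

### 4.3. Bounds for General Random Variables

**Proposition 4.**

*(a) Let $n$ random variables $\tilde X_i$, each with at most $q$ values, have consistent bivariate distributions on a tree. For any real functions $f_i$, the maximum of $\mathbb P(\sum_if_i(\tilde X_i)\ge b)$ can be computed within a factor $1+\varepsilon$ in $O(q^6n\varepsilon^{-4}\log^5(nq/\varepsilon))$ operations.*

*(b) Suppose that only univariate distributions on $\mathbb R$ are given, with $N\ge2$ support points in total. The maximum of $\mathbb P(\sum_i\tilde X_i\ge b)$ can be computed within a factor $1+\varepsilon$ in $O(N\varepsilon^{-4}\log^5(N/\varepsilon))$ operations.*

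*Proof.* For (a), define cells and scores as before. Now $m\le q^2n$, a cluster has at most $q^3$ states, and a table costs $O(q^4RM)$ operations. With $\Lambda=q^3D(R+1)$, the proofs of Proposition 2, Lemmas 2 and 3, and Theorem 2 apply unchanged.

For (b), let $\tilde X_i$ have values $x_{i0}<x_{i1}<\cdots$, and put $\tilde c_{ij}=\mathbf 1\{\tilde X_i\ge x_{ij}\}$ for $j\ge1$. Join these indicators in a path with their induced bivariate distributions. These distributions force $\tilde c_{i1}\ge\tilde c_{i2}\ge\cdots$. Join the first vertex of each path to a common root that is zero almost surely.

The members of $\Theta$ for this tree correspond exactly to the couplings of the $\tilde X_i$, through
$$\tilde X_i=x_{i0}+\sum_{j\ge1}(x_{ij}-x_{i,j-1})\tilde c_{ij}.$$
Theorem 2 now applies, unless all the $\tilde X_i$ are constant, in which case the problem is trivial. ∎

Part (b) is the classical risk aggregation problem for discrete marginals. The number of risks is unrestricted, and the support points need not lie on a grid.

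### 4.4. Graphs with Cycles

The tables also give an approximation scheme beyond trees. Here we prove polynomial, rather than near-linear, running time.

**Proposition 5.** *Consider rational data with $\Theta\ne\emptyset$.*

*(a) On graphs of any fixed treewidth, $U(\mathbf a,b)$ can be computed within a factor $1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

*(b) On any minor-closed class of unbounded treewidth, deciding whether $U(k)>0$ is NP-hard. Hence no multiplicative approximation in polynomial time exists there unless P = NP.*

*Proof.* (a) Compute a tree decomposition with at least two bags, all of bounded size (Bodlaender 1996). Treat the configuration of each bag as one variable, and count each term $a_ic_i$ in one bag containing $i$.

Let $\Pi$ be the polytope of consistent cell probabilities on this tree that reproduce the given $p_i,p_{ij}$ and vanish when adjacent bags disagree on a shared vertex. Distributions of the bag variables with cell probabilities in $\Pi$ correspond exactly to members of $\Theta$. Prices in (D) can be truncated at one. So Lemma 2 and the minimax theorem show that $U(\mathbf a,b)\le\gamma$ if and only if
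$$P_\gamma=\{\mathbf w\in[0,1]^m:\ \boldsymbol\pi^\top\mathbf w\le\gamma\ \ \forall\boldsymbol\pi\in\Pi,\quad w(\mathbf c)\ge1\ \ \forall\mathbf c\in K\}$$
is nonempty. Here $m$ and $K$ refer to the tree of bags.

Given a separation oracle, the ellipsoid method decides in oracle-polynomial time whether a rational polyhedron of known facet complexity is empty (Grötschel et al. 1988). We run it with approximate separation, following Karmarkar and Karp (1982).

The constraints from $\Pi$ are separated by linear programming. For those from $K$, compute the tables with all cells admissible, $\eta=1/\lceil12/\varepsilon\rceil$ and $B=1-3\eta$. If the top entry lies in $K$, its cost is at most $\exp(2\eta)B<1$, so it gives a violated constraint. Otherwise $w(\mathbf c)>B$ on all of $K$. If no violated constraint is found, we stop, since $\mathbf w/B$ then shows that $U(\mathbf a,b)\le\gamma/B$.

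Each run thus certifies either $U(\mathbf a,b)>\gamma$ or $U(\mathbf a,b)\le\gamma/B$. Try $\gamma=(1+\eta)^{-j}$ for $j=0,1,\dots$. The first outcome cannot occur at $j=0$. When it first occurs,
$$\gamma<U(\mathbf a,b)\le(1+\eta)\gamma/B\le(1+\varepsilon)\gamma.$$
By Cramer's rule, applied to a vertex of $\Theta$, a positive $U(\mathbf a,b)$ is at least $2^{-s}$ with $s$ polynomial in the input length. After polynomially many trials, we therefore obtain this estimate or conclude that $U(\mathbf a,b)=0$.

(b) Such a class contains every planar graph (Robertson and Seymour 1986), and the independent set problem is NP-hard on planar graphs (Garey et al. 1976). Set $p_i=1/n$ for all vertices and $p_{ij}=0$ for all edges. Every member of $\Theta$ is supported on independent sets.

Given a nonempty independent set $S$, put mass $1/n$ on $S$ and on each singleton outside $S$, and put the remaining mass on the empty set. This distribution belongs to $\Theta$. Hence $\Theta\ne\emptyset$, and $U(k)>0$ exactly when there is an independent set of size $k$. ∎

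## 5. Numerical Illustration

We have not implemented the algorithm, and Theorem 2 is a statement about asymptotic cost. The following example, which can be checked by hand, shows the form of the certificates.

Take the series graph $1-2-3-4$ with the data of Chow and Liu (1968) used by Padmanabhan and Natarajan (2021). The cell probabilities are as follows.

| Edge | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| (1,2) | 0.30 | 0.15 | 0.15 | 0.40 |
| (2,3) | 0.35 | 0.10 | 0.10 | 0.45 |
| (3,4) | 0.20 | 0.25 | 0.30 | 0.25 |

Let $\mathbf a=(4,3,2,1)$ and $b=7$. The inequality
$$\mathbf 1\{\mathbf a^\top\mathbf c\ge7\}\le c_1c_2+(1-c_2)c_3$$
gives a solution of (D) with value $0.5$. Masses $0.3$, $0.1$ and $0.1$ on the realizations $1110$, $1101$ and $1011$ give a solution of (P) with the same value. Thus $U(\mathbf a,7)=0.5$, whereas the Markov distribution gives the event probability about $0.415$.

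## References

Alstrup S, Holm J, de Lichtenberg K, Thorup M (2005) Maintaining information in fully dynamic trees with top trees. *ACM Trans. Algorithms* 1(2).

Altmanová K, Kolman P, Voborník J (2019) On polynomial-time combinatorial algorithms for maximum $L$-bounded flow. arXiv:1902.07568.

Altschuler JM, Boix-Adserà E (2023) Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Math. Programming* 199.

Bodlaender HL (1996) A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25(6).

Chekuri C, Quanrud K (2017) Near-linear time approximation schemes for some implicit fractional packing problems. *Proc. SODA*.

Chow CK, Liu CN (1968) Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory* 14(3).

Fleischer LK (2000) Approximating fractional multicommodity flow independent of the number of commodities. *SIAM J. Discrete Math.* 13(4).

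Garey MR, Johnson DS, Stockmeyer L (1976) Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1(3).

Garg N, Könemann J (2007) Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.* 37(2).

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

Haus UU (2015) Bounding stochastic dependence, joint mixability of matrices, and multidimensional bottleneck assignment problems. *Oper. Res. Lett.* 43(1). arXiv:1407.6475.

Henzinger M, Neumann S, Räcke H, Schmid S (2023) Dynamic maintenance of monotone dynamic programs and applications. arXiv:2301.01744.

Johnson DS, Niemi KA (1983) On knapsacks, partitions, and a new dynamic programming technique for trees. *Math. Oper. Res.* 8(1).

Kao MY, Nolte A, Tate SR (2001) The risk profile problem for stock portfolio optimization. arXiv:cs/0107007.

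Karmarkar N, Karp RM (1982) An efficient approximation scheme for the one-dimensional bin-packing problem. *Proc. FOCS*.

Kaski P, Mannila H, Mohapatra CK (2026) Optimal union probability interval is NP-hard. arXiv:2605.03556.

Kellerer HG (1984) Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67.

Kreinovich V, Ferson S (2006) Computing best-possible bounds for the distribution of a sum of several variables is NP-hard. *Internat. J. Approx. Reason.* 41(3).

Mądry A (2010) Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms. arXiv:1003.5907.

Martin RK, Rardin RL, Campbell BA (1990) Polyhedral characterization of discrete dynamic programming. *Oper. Res.* 38(1).

Padmanabhan D, Ahipasaoglu SD, Ramachandra A, Natarajan K (2022) Extremal probability bounds in combinatorial optimization. *SIAM J. Optim.* 32(4). arXiv:2109.01591.

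Padmanabhan D, Natarajan K (2021) Tree bounds for sums of Bernoulli random variables: A linear optimization approach. *INFORMS J. Optim.* 3(1):23–45. arXiv:1910.06321.

Pitowsky I (1991) Correlation polytopes: Their geometry and complexity. *Math. Programming* 50.

Puccetti G, Rüschendorf L (2012) Computation of sharp bounds on the distribution of a function of dependent risks. *J. Comput. Appl. Math.* 236(7).

Robertson N, Seymour PD (1986) Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B* 41(1).

Rüger B (1978) Das maximale Signifikanzniveau des Tests "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen". *Metrika* 25.

Vorob'ev NN (1962) Consistent families of measures and their extensions. *Theory Probab. Appl.* 7(2).

Young NE (2014) Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs. arXiv:1407.3015.
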